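# CONVEX MINIMIZATION WHEN THE HESSIAN HAS AT MOST $m$ LARGE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

C. Ilioi [6] extended the Frank-Wolfe method to convex functionals whose directional derivative is uniformly continuous along every direction, with a view to the extremal-value functions of W. Hogan [5]. That hypothesis excludes kinks, which these functions do have (see section 4). However, when the data are smooth and the multipliers bounded, their smoothness fails at each point only in a few directions. We ask how fast a convex functional can be minimized when this local property is all that is known. For a twice differentiable functional it means that the Hessian has everywhere at most $m$ eigenvalues greater than $L$. Nothing is assumed about the size of these eigenvalues or the motion of their eigenvectors.

Consider a closed convex set of diameter $R$ in a Hilbert space, on which the subgradients have norm at most $G$. We prove that the accuracy $\varepsilon$ is reached after
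$$O\big(m\ln(2+GR/\varepsilon)+m\sqrt{LR^2/\varepsilon}\,\big)$$
evaluations of the functional and of one subgradient, and that the convergence is linear under quadratic growth. We also prove a lower bound in large dimension, valid for $C^2$ functions and for randomized methods which receive all local information at feasible points. For $GR/\varepsilon$ above an absolute constant, these results and the classical ones determine the dimension-free deterministic complexity up to a factor $O(\sqrt{\ln(m+1)})$. Only evaluations are counted, not the work between them.

For unconstrained quadratic problems, $m$ outlying eigenvalues *add* $m$ steps to the conjugate gradient method [1]. Our bounds show that for general convex functions they essentially *multiply* the number of steps by $m$. Y. Liu et al. [11] exploit spectral decay for quadratics and for functions with a Lipschitz Hessian. In the nonsmooth case, D. Davis and L. Jiang [3] obtain a local, nearly linear rate from an active manifold. For $k$ unknown smooth pieces and quadratic growth with constant $\mu$, Z. Zhang and S. Sra [15] prove global linear convergence, which Z. Lin and Z. Zhang [10] accelerate to $O(k\sqrt{L/\mu}\,\ln(1/\varepsilon))$ evaluations. We need no continuity of the Hessian, no manifold and no finite family of pieces, although our subproblems are heavier than theirs.

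**1. Hypotheses and construction of the method.** Let $E$ be a real Hilbert space, $K\subset E$ a nonempty closed convex set of diameter at most $R$, and $J:E\to\mathbb R$ a continuous convex functional. The problem is

$$J^*=\min_{v\in K}J(v).\tag{1}$$

A point $v\in K$ with $J(v)\le J^*+\varepsilon$ is an *$\varepsilon$-solution*. A *call* at $v\in K$ returns $J(v)$ and some $g(v)\in\partial J(v)$ with $\|g(v)\|\le G$. The affine minorant $\ell(w)=J(v)+\langle g(v),w-v\rangle$ is the *cut* at $v$, and $g(v)$ is its *slope*. The letters $C,c$ denote positive absolute constants, which may change from line to line, and $B(v,\rho)$ is a closed ball.

Let $m\ge1$ be an integer and $L>0$. Our hypothesis is that, for every $v\in E$ and every subspace $F\subset E$ of dimension $m+1$,

$$\liminf_{h\in F,\ h\to0}\ \frac{J(v+h)+J(v-h)-2J(v)}{\|h\|^2}\le L.\tag{2}$$

For a twice differentiable function on $\mathbb R^d$, this is the stated condition on the eigenvalues, by the Courant-Fischer formula. It also admits nonsmooth functionals, such as the maximum of $m+1$ convex functionals with $L$-Lipschitz gradients.

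The method will use (2) only through the following global property.

**Property $\mathcal P(n,\Lambda)$.** *For every $u\in K$, every $\delta>0$ and every finite family of cuts, there is an orthogonal projection $P$ with $\dim\ker P\le n$ such that each cut $\ell$ of the family, with slope $g$, satisfies*

$$\ell(u)+\sqrt{\delta/\Lambda}\;\|Pg\|\le J(u)+\delta.\tag{3}$$

To obtain it we use a maximal volume argument, of the kind by which inner and outer radii of convex bodies are compared (cf. [13]).

**Lemma 1.** *The hypothesis* (2) *implies $\mathcal P(n,\Lambda)$ with $n=4m+1$ and $\Lambda=64(2m+1)L$.*

*Proof.* Add the cut at $u$ to the family. Let $T$ be the compact set of slopes of those convex combinations $\ell$ of the cuts for which $\ell(u)\ge J(u)-\delta$. Put $k=2m+1$. We first find $P$ and $d$ such that $\dim\ker P\le 2k-1$ and

$$\|Pg\|\le d\quad(g\in T),\qquad d^2\le16kL\delta.\tag{4}$$

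If the span of $T$ has dimension less than $2k$, take it as $\ker P$, with $d=0$. Otherwise choose $g_1,\dots,g_{2k}\in T$ spanning a parallelepiped of maximal volume. Let $d$ be the least distance from a vector $g_j$ to the span of the others, and take that span as $\ker P$. Maximality gives $\|Pg\|\le d$ on $T$.

The dual basis $e_1,\dots,e_{2k}$ in the span of the $g_j$ satisfies $\|e_j\|\le1/d$. Define an injective operator $A:\mathbb R^k\to E$ by $A\xi=\sum_i\xi_i(e_{2i-1}-e_{2i})$. Since $\langle g_{2i-1},A\xi\rangle=\xi_i$ and $\langle g_{2i},A\xi\rangle=-\xi_i$, we have
$$J(u+A\xi)\ge J(u)-\delta+\max_i|\xi_i|\ge J(u)-\delta+\|\xi\|/\sqrt k.$$
The squares of the $k$ singular values of $A$ have sum at most $4k/d^2$. Hence the $m+1$ smallest squares are at most $4k/((m+1)d^2)\le8/d^2$. On the image $F$ of the corresponding singular subspace, which has dimension $m+1$,
$$J(u+h)\ge J(u)-\delta+r\|h\|,\qquad r=d/\sqrt{8k}.$$
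Suppose that $r^2>2L'\delta$ for some $L'>L$. The function $J(u+h)-J(u)-L'\|h\|^2/2$ vanishes at $0$ and is positive on the sphere $\|h\|=r/L'$ of $F$. It therefore has a local minimum $h_0$ in $F$. Its small second differences at $h_0$ are nonnegative, which contradicts (2) at $v=u+h_0$. Thus $r^2\le2L\delta$, and (4) follows.

Put $s=\sqrt{\delta/\Lambda}$, so that $sd\le\delta/2$. Let $\ell$ be a cut of the family, with slope $g$, and let $\eta=J(u)-\ell(u)\ge0$. If $\eta\le\delta$, then $g\in T$ and (3) holds. If $\eta>\delta$, then $T$ contains both $g(u)$ and $(\delta/\eta)g+(1-\delta/\eta)g(u)$. Hence $s\|Pg\|\le2sd\eta/\delta\le\eta$, and (3) holds again, q.e.d.

We now describe the method, for given $n$ and $\Lambda$. It combines the level method [9], in the accelerated form of G. Lan [8], with a regularized version of the method of inscribed ellipsoids [14]. The projection $P$ is never computed.

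We keep a growing family of cuts, the *bundle*, whose maximum is denoted by $\varphi$. For a bounded self-adjoint operator $A\ge0$, put $\|g\|_A=\langle Ag,g\rangle^{1/2}$. A triple $(x,A,t)$ is *admissible* if
$$\ell(x)+\|g\|_A\le t$$
for every cut $\ell$ of the bundle, with slope $g$. This says that an ellipsoid centred at $x$ lies in $\{\varphi\le t\}$. Admissibility is preserved when $A$ decreases or $t$ increases. If the triples $(x_i,A_i,t_i)$ are admissible, $\lambda_i\ge0$ and $\sum\lambda_i=1$, then their *combination*

$$\Big(\sum\lambda_ix_i,\ \sum\lambda_i^2A_i,\ \sum\lambda_it_i\Big)\tag{5}$$

is admissible. Let $\mathcal S$ be the set of positive definite self-adjoint operators $S$ for which $S-I$ has finite rank, and put
$$D(S)=\operatorname{tr}(S-I)-\ln\det S\ge0.$$

The method works in *stages*. A stage starts from $u_0\in K$ and numbers $b_0,\Delta,\rho$ such that

$$J(u_0)\le b_0\le J^*+\Delta,\qquad B(u_0,\rho)\ \text{contains a solution of (1)}.\tag{6}$$

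There are two variants.

(A) We always take $\rho=R$. The first $u_0$ is obtained by $n$ calls of the projected subgradient method, whose classical error bound allows $\Delta=GR/\sqrt n$.

(B) Suppose that $J(v)-J^*\ge\frac\mu2\operatorname{dist}(v,U^*)^2$ on $K$, where $U^*$ is the solution set and $\mu>0$ is known. We take $\rho=\sqrt{2\Delta/\mu}$. The first $u_0$ is arbitrary, and $\Delta=2G^2/\mu$ is allowed because $J(v)-J^*\le G\operatorname{dist}(v,U^*)$.

In both variants the first $b_0$ is $J(u_0)$, and the first bundle consists of the cut at $u_0$. The parameters of a stage are

$$p=4+\Big\lceil\sqrt{\Lambda\rho^2/(n\Delta)}\,\Big\rceil,\qquad\alpha=\frac2p,\qquad\delta=\frac\Delta{4p},\qquad\sigma^2=\frac{\rho^2}{64np^3}.\tag{7}$$

Thus $\alpha\le1/2$ and $16\sigma^2\le\delta/\Lambda$. The stage has a current point $u$ and a bound $b\ge J(u)$, initially $u_0$ and $b_0$. We write
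$$x(y)=u+\alpha(y-u),\qquad Q(y)=\frac{\alpha^2}{\sigma^2}\|y-u_0\|^2,$$
$$Z=\{y\in K\cap B(u_0,2\rho):\ \varphi(y)\le b_0-\Delta/2\}.$$
The set $Z$ is convex, and $Q\le1024np$ on it. The following operations are repeated.

1°. If $\varphi>b_0-3\Delta/4$ everywhere on $K\cap B(u_0,\rho)$, the stage ends.

2°. Otherwise find a feasible pair $(y,S)$, with value at most $\Phi+1/20$, for the *subproblem*

$$\Phi=\inf\{Q(y)+D(S):\ y\in Z,\ S\in\mathcal S,\ (x(y),\sigma^2S,b-\delta)\ \text{admissible}\}.\tag{8}$$

3°. Make a call at $x=x(y)$. If $J(x)>b-\delta$, add the cut at $x$ to the bundle (*null step*). Otherwise replace $(u,b)$ by $(x,b-\delta)$ and leave the bundle unchanged (*serious step*). The stage ends after $p$ serious steps.

The next stage starts from $u$, $b$, $3\Delta/4$, *with the same bundle*. Either way of ending gives $b\le J^*+3\Delta/4$, so (6) is preserved. We stop as soon as $\Delta\le\varepsilon$, and then $u_0$ is an $\varepsilon$-solution.

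When 2° is reached, there is a point

$$y^\circ\in K\cap B(u_0,\rho),\qquad\varphi(y^\circ)\le b_0-3\Delta/4.\tag{9}$$

Since $b\ge b_0-\Delta/4$, we have $\varphi(x(y^\circ))\le b-4\delta$. So (8) is feasible: take $S$ small on the span of the slopes. Neither this fact nor the validity of (6) depends on $\mathcal P(n,\Lambda)$. We note also that (8) is convex in the variables $y$ and $S^{1/2}$.

**2. Rate of convergence of the method.** In this section $\mathcal P(n,\Lambda)$ is assumed. We shall show that $\Phi$ is bounded, rises by a fixed amount at a null step, and cannot fall much otherwise.

**Lemma 2.** *If $S\in\mathcal S$, $0<\beta\le1$ and $P$ is an orthogonal projection with $\dim\ker P\le n$, then*
$$D(\beta S+(1-\beta)P)\le D(S)+n\ln(1/\beta).$$

*Proof.* We may work in a finite-dimensional subspace containing $\ker P$ and the range of $S-I$. For $S_t=P+e^{-t}(S-P)$, $t\ge0$, we have
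$$\frac d{dt}D(S_t)=\operatorname{tr}\big[(I-S_t^{-1})(P-S_t)\big]\le\operatorname{tr}I+\operatorname{tr}P-\operatorname{tr}\big[P(S_t+S_t^{-1})\big].$$
As $S_t+S_t^{-1}\ge2I$, this is at most $\operatorname{tr}(I-P)\le n$. Integration up to $t=\ln(1/\beta)$ ends the proof.

Consider a subproblem, and let $P$ be given by (3) for its $u$, $\delta$ and bundle. The triple $(u,16\sigma^2P,b+\delta)$ is admissible. Moreover,
$$(1-\alpha)(b+\delta)+\alpha(b_0-\Delta/2)\le b+\delta-\alpha\Delta/4=b-\delta.$$
By (5), whenever $(y,A,b_0-\Delta/2)$ is admissible,

$$(x(y),\ \alpha^2A+4\sigma^2P,\ b-\delta)\ \text{is admissible.}\tag{10}$$

In particular, (10) holds with $A=0$ for every $y\in Z$.

**Lemma 3.** *Every subproblem satisfies*

$$0\le\Phi\le1024np+n\ln\max\{1,\ G^2\rho^2/(n\Delta^2)\}.\tag{11}$$

*If the next subproblem belongs to a later stage, with parameter $\sigma'$, its value satisfies*

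$$\Phi'\ge\Phi-1027np-2n\ln(\sigma/\sigma').\tag{12}$$

*Proof.* By (9), we can apply (10) to $y^\circ$ and $A=(\Delta/(4G))^2I$. The pair $(y^\circ,\beta I+(1-\beta)P)$ is then feasible for $\beta=\min\{1,n\Delta^2/(G^2\rho^2)\}$, and Lemma 2 gives (11).

Let $(y',S')$ be feasible for the next subproblem, and let $x'\in K$ be the centre of its ellipsoid. Since $b$ never increases and no cut is removed, $(x',\sigma'^2S',b_0)$ is admissible for the present bundle. The later stage starts from the last point $u$ of the present one, which lies in $B(u_0,2\rho)$. The parameters $\rho$ and $\sigma$ never increase, so $x'\in B(u_0,4\rho)$ and $\sigma'\le\sigma$.

Put $y=(2y^\circ+x')/3$. Then $y\in K\cap B(u_0,2\rho)$, and $(y,\sigma'^2S'/9,b_0-\Delta/2)$ is admissible by (5). In particular $y\in Z$. By (10), the pair $(y,\beta S'+(1-\beta)P)$ is feasible for the present subproblem, with $\beta=(\alpha\sigma'/(3\sigma))^2$. Hence
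$$\Phi\le1024np+D(S')+2n\ln(3p/2)+2n\ln(\sigma/\sigma'),$$
which implies (12).

The next lemma adapts the volume inequality for inscribed ellipsoids [7], [14] to the functional $Q+D$.

**Lemma 4.** *If a null step is followed by a subproblem of the same stage, with value $\Phi'$, then $\Phi'\ge\Phi+1/8$.*

*Proof.* Let $(y_1,S_1)$ be the pair chosen in 2°. Let $(y_2,S_2)$ be feasible for the new subproblem, hence also for the old one. Put $e=(x(y_1)-x(y_2))/\sigma$ and $\bar y=(y_1+y_2)/2$. The slope $g$ of the new cut satisfies $\langle g,e\rangle>\|g\|_{S_2}$, so that

$$\langle S_2^{-1}e,e\rangle>1.\tag{13}$$

Let $W$ be a finite-dimensional subspace containing $e$ and the ranges of $S_1-I$ and $S_2-I$. By simultaneous diagonalization we can write, on $W$,
$$S_1=V\operatorname{diag}(\theta_i)V^*,\qquad S_2=V\operatorname{diag}(1/\theta_i)V^*,\qquad\theta_i>0.$$
Let $M=VV^*$ on $W$ and $M=I$ on $W^\perp$. Then $M\le(S_1+S_2)/2$, and $\|w\|_M^2\le\|w\|_{S_1}\|w\|_{S_2}$ by the Cauchy-Schwarz inequality. Define
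$$\bar S=\tfrac18(S_1+S_2)+\tfrac34M+\tfrac18\,e\otimes e\in\mathcal S.$$

The pair $(\bar y,\bar S)$ is feasible for the old subproblem. Indeed, for an old cut $\ell$ with slope $w$, put $a_i=\|w\|_{S_i}$, $t=\langle w,e\rangle/2$ and $s=(b-\delta-\ell(x(\bar y)))/\sigma$. We have $s-t\ge a_1$ and $s+t\ge a_2$. Hence $s\ge(a_1+a_2)/2$ and $s^2\ge a_1a_2+t^2$. Averaging the two bounds on $s^2$ gives
$$s^2\ge\tfrac18(a_1^2+a_2^2)+\tfrac34a_1a_2+\tfrac12t^2\ge\|w\|^2_{\bar S}.$$

To estimate its value, we take traces and determinants on $W$. First,
$$Q(\bar y)=\tfrac12(Q(y_1)+Q(y_2))-\tfrac14\|e\|^2,\qquad\operatorname{tr}\bar S\le\tfrac12(\operatorname{tr}S_1+\operatorname{tr}S_2)+\tfrac18\|e\|^2.$$
Next put $\xi=V^{-1}e$ and $q_i=(\theta_i+1/\theta_i+6)/8\ge1$, and let $j$ maximize $\theta_jq_j$. By (13), $\sum\theta_i\xi_i^2>1$, so $\sum\xi_i^2/q_i\ge1/(\theta_jq_j)$. Therefore
$$\frac{\det\bar S}{\sqrt{\det S_1\det S_2}}=\Big(1+\frac18\sum_i\frac{\xi_i^2}{q_i}\Big)\prod_iq_i\ge q_j+\frac1{8\theta_j}\ge\frac{6+2\sqrt2}8>1.1.$$
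It follows that
$$\Phi\le Q(\bar y)+D(\bar S)\le\tfrac12\big(\Phi+\tfrac1{20}+Q(y_2)+D(S_2)\big)-\ln1.1.$$
Since $2\ln1.1-1/20>1/8$, the lemma is proved.

**Lemma 5.** *If a serious step is followed by a subproblem of the same stage, with value $\Phi'$, then $\Phi'\ge\Phi-5n$.*

*Proof.* The symbols $u,b,x(\cdot),P$ refer to the old subproblem, and $(y_1,S_1)$ is the pair chosen for it. Let $(y,S)$ be feasible for the new one. The set $Z$ has not changed.

Combine $(x(y_1),\sigma^2S_1,b-\delta)$ and $(x(y),4\sigma^2P,b-\delta)$ with equal weights. We find that $((y_1+y)/2,\ S_1/4+3P/4)$ is feasible for the old subproblem. By Lemma 2,
$$Q(y_1)+D(S_1)-\tfrac1{20}\le\Phi\le\tfrac12(Q(y_1)+Q(y))+D(S_1)+n\ln4,$$
and consequently

$$Q(y_1)\le Q(y)+3n.\tag{14}$$

The new ellipsoid has centre $x'=(1-\alpha)x(y_1)+\alpha y$. For $\lambda=1/(2-\alpha)\ge1/2$ and $\bar y=(1-\lambda)y_1+\lambda y\in Z$, we have the identity
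$$\lambda x'+(1-\lambda)u=x(\bar y).$$
The triples $(x',\sigma^2S,b-2\delta)$ and $(u,0,b)$ are admissible. Hence so is $(x(\bar y),\sigma^2S/4,b-\delta)$. Combining it with $(x(\bar y),4\sigma^2P,b-\delta)$, with equal weights, shows that $(\bar y,\ S/16+15P/16)$ is feasible for the old subproblem. By Lemma 2 and (14),
$$\Phi\le Q(\bar y)+D(S)+n\ln16\le Q(y)+D(S)+5n,$$
q.e.d.

We can now prove the main result.

**Theorem 1.** *Let $J$ satisfy* (2), *and take $n,\Lambda$ as in Lemma 1. The variant* (A) *stops at an $\varepsilon$-solution after at most*

$$Cm\left[\ln\Big(2+\frac{GR}{\varepsilon\sqrt m}\Big)+\sqrt{\frac{LR^2}\varepsilon}\,\right]\tag{15}$$

*calls. Under the quadratic growth assumed in* (B), *that variant stops at an $\varepsilon$-solution after at most*

$$Cm\Big(1+\sqrt{L/\mu}\Big)\ln\Big(2+\frac{G^2}{\mu\varepsilon}\Big)\tag{16}$$

*calls.*

*Proof.* Let $\Pi$ be the sum of the numbers $p$ over the finitely many stages with $\Delta>\varepsilon$. There are at most $\Pi$ serious steps, and at most $\Pi$ null steps which are the last step of their stage. We must count the other null steps.

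Follow $\Phi$ from the first subproblem to any later one. By Lemma 5, the serious steps within stages lower it by at most $5n\Pi$ in all. The logarithms in (12) telescope, and by (7) their sum is at most $C\Pi$. So the changes of stage lower it by at most $Cn\Pi$. Each null step to be counted raises it by at least $1/8$. In view of (11), the method stops, and its stages use at most
$$Cn\Big[\Pi+\max\ln\Big(2+\frac{G\rho}{\Delta\sqrt n}\Big)\Big]$$
calls, the maximum being taken over the stages.

In the variant (A), there are at most $C\ln(2+GR/(\varepsilon\sqrt n))$ stages. The square roots in (7) form a geometric progression, with sum at most $C\sqrt{\Lambda R^2/(n\varepsilon)}$. Including the $n$ initial calls, we obtain from $\mathcal P(n,\Lambda)$ alone the bound

$$C\left[n\ln\Big(2+\frac{GR}{\varepsilon\sqrt n}\Big)+\sqrt{\frac{n\Lambda R^2}\varepsilon}\,\right].\tag{17}$$

Lemma 1 turns this into (15).

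In the variant (B), $p\le C(1+\sqrt{L/\mu})$ in every stage. The number of stages and the maximum above are both at most $C\ln(2+G^2/(\mu\varepsilon))$. This gives (16), q.e.d.

**3. Sharpness of the estimate.** We now allow much stronger methods. A *local method* chooses points of $K$ successively, by measurable and possibly random rules. At each point it receives information which depends only on the germ of $J$ there, for instance the value, the gradient and the whole Hessian.

Our construction starts from the maximum of shifted coordinates of [12], smoothed locally as in [4], with random perturbations against ties as in [2]. The coordinates are divided into about $m/2$ groups. The smoothing inside a group is coarse and produces few large eigenvalues. The smoothing between groups is very fine, so that a call discloses at most one new coordinate.

**Theorem 2.** *Let $m,N\ge1$ be integers and $G,L,R>0$. There are a dimension $d$ and a random convex function $J\in C^2(\mathbb R^d)$, satisfying* (2) *and $\|\nabla J\|\le G$ everywhere, with the following property. For any local method on $K=B(0,R/2)$, with probability at least $1/2$, each of its first $N$ points $v$ satisfies*

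$$J(v)-J^*\ge c\,\min\left\{\frac{GR}{\sqrt{N+m}},\ \frac{m^2LR^2}{(N+m)^2\ln(m+1)}\right\}.\tag{18}$$

*Proof.* The notation of this proof is independent of (7). Put $q=\lceil m/2\rceil$, $p=\lceil N/q\rceil+1$ and $a=\operatorname{arcosh}(q+1)$. With $s_+=\max(s,0)$, the function $\psi(s)=(\sinh s_+-s_+)/q$ is convex and of class $C^2$. Its second derivative is nondecreasing, $\psi'(a)=1$, and $\psi''\le\psi'+1/q$.

For a vector $z$ of any finite length, define
$$\Theta(z)=\min_{t\in\mathbb R}\Big[t+\sum_i\psi(z_i-t)\Big].$$
The minimizer $t(z)$ is the unique solution of $\sum_i\psi'(z_i-t)=1$. By the implicit function theorem it is of class $C^1$, with $\partial t/\partial z_i=\psi''(z_i-t)/\sum_j\psi''(z_j-t)$. Thus $\Theta$ is convex and of class $C^2$, and its gradient is the probability vector $w_i=\psi'(z_i-t(z))$. Moreover,

$$\max_iz_i-a\le t(z)\le\Theta(z)\le\max_iz_i,\qquad\nabla^2\Theta(z)\le\operatorname{diag}(w_i+1/q).\tag{19}$$

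Deleting coordinates never increases $\Theta$. Deleting coordinates with $z_i<t(z)$ leaves it unchanged near $z$.

Choose distinct indices $i(r,k)\in\{1,\dots,d\}$ uniformly at random, for $1\le r\le q$ and $1\le k\le p$. Independently, choose independent numbers $\zeta_{rk}$ uniform on $[0,1]$. The $k$-th *piece* of the *group* $r$ is
$$z_{rk}(v)=v_{i(r,k)}-k(a+4)-\zeta_{rk}.$$
Put
$$f_r=\Theta(z_{r1},\dots,z_{rp}),\qquad F=\theta\,\Theta(f_1/\theta,\dots,f_q/\theta),$$
where $\theta\in(0,1]$ and $d$ will be fixed below. We study $F$ on the ball of radius $\rho=3p(a+4)\sqrt{qp}$ about $0$, and rescale at the end.

*The Hessian.* The function $F$ is convex and of class $C^2$. Let $(W_r)$ be the gradient of the outer $\Theta$, and $(w_{rk})_k$ that of the $r$-th inner one. The numbers $W_rw_{rk}$ have sum $1$, so $\|\nabla F\|\le1$ and at most $q-1$ of them exceed $1/q$. Let $h$ vanish on the corresponding coordinates and be orthogonal to $\nabla f_1,\dots,\nabla f_q$. By (19),

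$$\langle\nabla^2F\,h,h\rangle=\sum_rW_r\langle\nabla^2f_r\,h,h\rangle\le\frac2q\|h\|^2.\tag{20}$$

These vectors $h$ form a subspace of codimension at most $2q-1\le m$.

*The information given by one call.* For $\nu\in\{1,\dots,p\}^q$, let $F_\nu$ be obtained by keeping only the first $\nu_r$ pieces of each group $r$. The other pieces are *hidden*. A group is *exposed* at $v$ if it has hidden pieces and the first of them has value at least $t(z_{r1}(v),\dots,z_{rp}(v))$. We call $v$ *good for $\nu$* if

(i) $|v_{i(r,k)}|\le1$ for every hidden piece;

(ii) $|f_r(v)-f_{r'}(v)|>a\theta$ whenever $r$ is exposed and $r'\ne r$.

If $v$ is good for $\nu$, then $F=F_{\nu'}$ near $v$, where $\nu'$ keeps at most one piece more than $\nu$. Indeed, by (i) the first hidden piece of a group exceeds the later ones by more than $a$. These can therefore be deleted near $v$, and so can all the hidden pieces of an unexposed group. By (ii), an exposed group which does not attain $\max_rf_r(v)$ lies more than $a\theta$ below it. Such a group has no influence near $v$, with or without its hidden pieces. Finally, at most one exposed group attains the maximum, and we keep its first hidden piece.

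*The probability of a good point.* Fix $\nu$. Let $v\in B(0,\rho)$ depend only on the pieces kept in $F_\nu$ and on independent randomness. At most $\rho^2$ coordinates of $v$ exceed $1$ in absolute value. So (i) fails with probability at most $qp\rho^2/(d-qp)$.

For (ii), fix $r\ne r'$ with $\nu_r<p$, and condition on everything except $\zeta_{r,\nu_r+1}$. Then $v$ and $f_{r'}(v)$ are fixed, and the value $z$ of the first hidden piece of the group $r$ is uniform on an interval of length $1$. Write $t$ for the minimizer belonging to this group. The difference $z-t$ is nondecreasing in $z$.

Take $s>0$ with $\psi'(s)\le1/p$. When $0\le z-t\le s$, some other piece has weight $w_{rk}\ge1/p$, and hence a value at least $z$. Then $\partial t/\partial z\le1/2$, so these values of $z$ fill an interval of length at most $2s$. When $z-t>s$, we have $\partial f_r/\partial z\ge\psi'(s)$. Altogether, $v$ fails to be good with probability at most
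$$\frac{qp\rho^2}{d-qp}+q^2\Big(2s+\frac{2a\theta}{\psi'(s)}\Big).$$
Choose $s$, then $\theta$ and $d$, so that this is at most $1/(2N(q+1)^N)$. The choice does not depend on the method.

*The run of a method.* We extend the rules of the method arbitrarily to inconsistent sequences of answers. Consider chains $\nu^0=(1,\dots,1),\nu^1,\dots,\nu^j$ with $j<N$, in which each term keeps the same pieces as the preceding one, or one more. There are at most $N(q+1)^N$ chains. For each of them, answer the first $j$ calls using $F_{\nu^1},\dots,F_{\nu^j}$ respectively. The next point of the method then depends only on its own randomness and on the pieces kept in $F_{\nu^j}$.

With probability at least $1/2$, this point is good for $\nu^j$, for all chains simultaneously. On that event, induction on $j$ shows that the true run on $F$ follows one of the chains. So each of its first $N$ points $v$ is good for some $\nu$ which keeps at most $q+N-1<qp$ pieces. Some piece is hidden, and (i) and (19) give
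$$F(v)\ge-2-p(a+4)-2a\ge-2p(a+4).$$
The point whose coordinates $i(r,k)$ equal $-3p(a+4)$, the others being zero, has norm $\rho$. There $F\le-3p(a+4)$. Hence the error at $v$ is at least $p(a+4)$.

Finally put $J(v)=\beta\tau F(v/\tau)$, with $\tau=R/(2\rho)$ and $\beta=\min\{G,Lq\tau/2\}$. Then $\|\nabla J\|\le G$, and (20) gives (2). The error becomes at least
$$\min\Big\{\frac{GR}{6\sqrt{qp}},\ \frac{LR^2}{72p^2(a+4)}\Big\}.$$
Since $qp\le2(N+m)$, $q\ge m/2$ and $a+4\le C\ln(m+1)$, we obtain (18), q.e.d.

Let $\mathcal N$ be the least number such that, for every $E$ and $K$ as in section 1, some deterministic method finds an $\varepsilon$-solution in $\mathcal N$ calls for all $J$ satisfying (2).

**Corollary 1.** *Put $X=GR/\varepsilon$ and $Y=LR^2/\varepsilon$. If $X$ exceeds an absolute constant, then*
$$\mathcal N\le C\min\Big\{X^2,\ m\ln\Big(2+\frac X{\sqrt m}\Big)+m\sqrt Y\Big\},$$
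$$\mathcal N\ge c\min\Big\{X^2,\ m\ln\Big(2+\frac X{\sqrt m}\Big)+m\sqrt{\frac Y{\ln(m+1)}}\Big\}.$$

*Proof.* The upper bound follows from (15) and from the subgradient method.

For the lower bound we use the following classical result ([12]; see also [2]). There is an absolute constant $c_0\in(0,1/2)$ such that minimizing convex functions which are $G$-Lipschitz for the maximum norm, on a cube of side $s$ in $\mathbb R^k$, requires at least $c_0k\ln(Gs/\varepsilon)$ calls when $\varepsilon\le c_0Gs$. For $k\le m$ the hypothesis (2) is void. Taking $k=\min\{m,\lfloor c_0^2X^2\rfloor\}$ and $s=R/\sqrt k$, we get

$$\mathcal N\ge c\min\{X^2,\ m\ln(2+X/\sqrt m)\}.\tag{21}$$

This suffices if $X^2\le m$. Otherwise it gives $\mathcal N\ge cm$. Theorem 2, with the final answer counted as one more point, gives
$$\mathcal N+1+m\ge c\min\big\{X^2,\ m\sqrt{Y/\ln(m+1)}\big\}.$$
The left side is at most $C\mathcal N$, and adding (21) ends the proof.

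We do not know whether the factor $\sqrt{\ln(m+1)}$ can be removed.

**4. Applications.** A functional usually satisfies (2) for many pairs $(m,L)$, and the best pair is not known. Let $L_m\in[0,\infty]$ be the infimum of the numbers $L$ for which (2) holds.

**Corollary 2.** *Let $\varepsilon\le GR$, and suppose that*
$$N_*=\min_{m\ge1}\ m\Big[\ln(2+GR/\varepsilon)+\sqrt{L_mR^2/\varepsilon}\,\Big]$$
*is finite. There is a method which is given only $K,R,G,\varepsilon$ and stops at an $\varepsilon$-solution after at most $CN_*\ln(1+N_*)$ calls.*

*Proof.* For $T=1,2,4,\dots$ and every power of two $m\le T$, run the variant (A) with $L=(T/m)^2\varepsilon/R^2$. Interrupt it after $2CT$ calls, with $C$ from (15). As noted in section 1, every run is well defined, and a run which stops by itself gives an $\varepsilon$-solution.

Let $m_*$ attain the minimum, let $T\ge2N_*$, and let $m$ be the power of two in $[m_*,2m_*)$. Then $m\le T$ and $L\ge L_{m_*}$, so (2) holds and (15) is at most $2CT$. Summing the lengths of the runs up to the first such $T$ proves the assertion.

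Theorem 1 also exploits the decay of the spectrum, without any bound on the variation of the Hessian. Suppose that the $k$-th largest eigenvalue of the Hessian is everywhere at most $Lk^{-\gamma}$, for all $k$, with $\gamma>2$. For $\varepsilon\le LR^2$, the choice $m=\lceil(LR^2/\varepsilon)^{1/\gamma}\rceil$ gives at most
$$C(LR^2/\varepsilon)^{1/\gamma}\ln(2+GR/\varepsilon)$$
calls. This is below the order $\varepsilon^{-1/2}$ of general smooth minimization. If the eigenvalues are bounded by a decreasing geometric sequence, $O(\ln^2(1/\varepsilon))$ calls suffice as $\varepsilon\to0$.

We return finally to the extremal-value function

$$J(v)=\min_{x\in\Omega}\{f_0(x,v):\ f_i(x,v)\le0,\ i=1,\dots,m\},\tag{22}$$

where $\Omega$ is a convex set and the $f_i$ are convex on $\Omega\times E$ and differentiable in $v$. Theorem 2 of [6] asserts that smooth data make the directional derivative of $J$ uniformly continuous along lines. This fails already for $\min\{x\in[0,1]:v-x\le0\}$, which equals $\max(v,0)$ for $v\le1$. The intended conclusion, that smooth data allow fast minimization by decomposition, is nevertheless true.

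Assume that for every $v\in K$ the problem (22) has a solution $x_v$ and multipliers $\lambda_i(v)\ge0$. By this we mean that the Lagrangian
$$\mathcal L_v(x,w)=f_0(x,w)+\sum_i\lambda_i(v)f_i(x,w)$$
satisfies $\min_{x\in\Omega}\mathcal L_v(x,v)=\mathcal L_v(x_v,v)=J(v)$. Put $g(v)=\nabla_w\mathcal L_v(x_v,v)$.

**Corollary 3.** *Suppose also that, for all $v\in K$ and $x\in\Omega$, we have $\|g(v)\|\le G$ and the map $\nabla_w\mathcal L_v(x,\cdot)$ is $L$-Lipschitz on $E$. Then an $\varepsilon$-solution is found by solving at most*
$$C\Big[m\ln(2+GR/\varepsilon)+\sqrt{mLR^2/\varepsilon}\,\Big]$$
*problems* (22), *together with their multipliers, whatever the dimensions of $x$ and $v$.*

*Proof.* Let $x\in\Omega$, $w\in E$ and $0<t<1$. By convexity,
$$J(v)\le\mathcal L_v((1-t)x_v+tx,v)\le(1-t)\mathcal L_v\Big(x_v,\ v-\frac t{1-t}(w-v)\Big)+t\mathcal L_v(x,w).$$
Subtracting $J(v)$, dividing by $t$ and letting $t\to0$, we obtain
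$$\ell_v(w):=J(v)+\langle g(v),w-v\rangle\le\mathcal L_v(x,w).$$
Let $u\in K$, and let $h$ be orthogonal to the $m+1$ vectors $\nabla_wf_i(x_u,u)$. Since $x_u$ is feasible at $u$,
$$\ell_v(u+h)\le\mathcal L_v(x_u,u+h)\le\mathcal L_v(x_u,u)+\tfrac L2\|h\|^2\le J(u)+\tfrac L2\|h\|^2.$$
The case $h=0$ shows that $\sup_{v\in K}\ell_v$ is a continuous convex functional on $E$ which equals $J$ on $K$ and has the $\ell_v$ as cuts. The general case shows that it has the property $\mathcal P(m+1,L/2)$. The assertion follows from (17), q.e.d.

Thus the explicit structure (22) saves a further factor $\sqrt m$ in the second term. By Theorem 2, this saving cannot be obtained from the local hypothesis (2) alone.
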